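# A nonconvex separation property for continuously deformed sets and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be closed and let $\bar z_j\in Z_j$. If arbitrarily small translations move $\sum Z_j$ off the point $\sum\bar z_j$, the sets have a common nonzero limiting normal. We study what remains true when continuous deformations replace the translations. Some sets may have to be left out, but each is paid for by one dimension: there is a set $J$ of indices such that the unit vectors normal to every $Z_j$, $j\notin J$, form a set of topological dimension at least $|J|$. Moreover, if $\ell\ge2$, some unit vector is normal to all but at most $\ell-2$ of the sets. Neither bound can be improved for any $\ell\ge3$. For normals confined to given convex cones we obtain a rank condition, which is exact when $\ell\geq 3$ and no cone is pointed or a line. The results are applied to converging sets, to the Second Welfare Theorem with two goods, and to singular multipliers.

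**Key words.** Variational analysis – Subgradient set – Nonconvex separation – Topological dimension – Singular multiplier – Pareto optimum

## 1. Introduction

The nonconvex separation property asserts that if $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ are closed, $\bar z_j\in Z_j$ and $\sum\bar z_j\in bd[\sum Z_j]$, then some $p\ne0$ lies in all the limiting normal cones $N(Z_j,\bar z_j)$. It goes back to the extremal principle of Kruger and Mordukhovich [10] and to unpublished work of Cornet and Rockafellar (see [9]). Borwein and Jofré [3] carried it to Banach spaces. Jofré and Rivera [9] proved it for Lipschitz operations in place of the sum, in terms of the subgradient set to the distance function.

The hypothesis says that small *translations* move the sum off the point. This restriction is felt twice in [9]. The authors ask when separation survives as sets $Z_{j,k}$ converge to $Z_j$, and they give a positive answer provided that the subgradient sets themselves pass to the limit. Also, their Second Welfare Theorem rests on the Asymptotically Included Condition, whose role is to supply the translations. Both places suggest the question studied here:

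*What is left of the separation property if the sum is moved off the point by small continuous deformations, nothing being known about the normals to the deformed sets?*

Two lines of earlier work come close. Mordukhovich, Treiman and Zhu [11] allow general deformations, but their normals come from the deformed sets. Sussmann [17] distinguishes separation arguments of topological type from those of limiting type, and he asked whether the two can be combined. Bressan [4] showed that in general they cannot: two closed subsets of $\mathbb R^4$ may meet only at the origin, although a Boltyanskii cone to one and the Clarke tangent cone to the other are strongly transversal (see also [16]). So a normal common to all the sets should not be expected. We know of no published result that measures, for a sum of closed sets, how many must be given up and what is obtained in exchange.

The aim of this paper is to give that measure. Theorem 1 shows that for some $J$ the unit vectors normal to the sets outside $J$ form a set of dimension at least $|J|$. It holds for every continuous operation differentiable at the reference point, and the case $J=\emptyset$ is the usual conclusion. Theorem 2 shows that, for the sum and $\ell\ge2$, one vector serves all but $\ell-2$ sets. Convex sets never have to be left out, so both statements reduce to the Hahn–Banach theorem in the convex case.

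Section 4 shows that the bounds are sharp for every $\ell\ge3$, even for deformations by homeomorphisms and even with Clarke's normal cone. It also characterizes the families of convex cones that rule out such deformations, except when one of the cones is a line. Sections 5 and 6 contain applications to welfare economics and to optimization.

## 2. Preliminaries

We write $B(z,r)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere of $\mathbb R^\ell$, $A^t$ for a transpose and $K^\circ$ for a polar cone. For a closed set $Z$ and $z\in Z$, the contingent cone is $T(Z,z)$, and the elements of $T(Z,z)^\circ$ are the *regular normals*. The *normal cone* $N(Z,z)$ consists of the limits of regular normals at points of $Z$ tending to $z$. Its closed convex hull is Clarke's cone $N_c(Z,z)$. By [15, Example 8.53],
$$\partial d_Z(z)=N(Z,z)\cap B(0,1),$$
so unit normals are subgradients to the distance function.

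**Proposition 1.** *Let $Z\subseteq\mathbb R^d$ be closed and $\bar z\in Z$.*

(a) *The map $N(Z,\cdot)$ has closed graph, and the normal cone to a product is the product of the normal cones. If a finite convex function $\varphi$ has a local minimum on $Z$ at $z$, then $0\in\partial\varphi(z)+N(Z,z)$.*

(b) *Let $A$ be linear, and suppose that $A^tp\in N(Z,\bar z)$ only for $p=0$. There is $\kappa>0$ such that, for all $z\in Z$ near $\bar z$ and all small $u$, some $z'\in Z$ satisfies $A(z'-z)=u$ and $\|z'-z\|\le\kappa\|u\|$.*

(c) *If $\langle p,e\rangle<0$ for every nonzero $p\in N(Z,\bar z)$, there is $\delta>0$ such that $z+tB(e,\delta)\subseteq Z$ for all $z\in Z\cap B(\bar z,\delta)$ and $t\in[0,\delta]$.*

(d) *If $v\in N(Z,\bar z)^\circ$ and $\epsilon>0$, then $B(v,\epsilon)$ meets $T(Z,z)$ for all $z\in Z$ near $\bar z$.*

(e) *If a compact convex set $C$ meets $T(Z,z)$ for all $z\in Z$ near $\bar z$, there is $\delta>0$ such that each $z\in Z\cap B(\bar z,\delta)$ admits a continuous $\gamma:[0,\delta]\to Z$ with $\gamma(t)\in z+tC$ for all $t$.*

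For (a)–(d) see [15]: items 6.6, 6.41 and 8.15 for (a), 9.43 for (b), 6.36 for (c), and 6.26 and 6.28 for (d). Part (e) is the viability theorem [2, Section 4.2], applied to the inclusion $\gamma'\in C$ after enlarging $C$ to $co(C\cup\{0\})$ away from $\bar z$.

The topological dimension of a set is denoted by $\dim$, with $\dim\emptyset=-1$. It is monotone under inclusion, and a $k$-sphere has dimension $k$. We need three further classical facts ([6, Sections 1.2 and 1.5], [8]).

**Proposition 2.** *Let $X\subseteq\mathbb S$ and $k\ge0$.*

(a) *If $X$ is a countable union of relatively $F_\sigma$ subsets of dimension at most $k$, then $\dim X\le k$.*

(b) *If $\dim X\le k$, then $X$ is a union of $k+1$ sets of dimension at most $0$.*

(c) *If $\dim X\le0$, every point of $X$ has arbitrarily small open neighborhoods in $\mathbb S$ whose boundaries miss $X$.*

The following lemma turns the absence of normals into the presence of curves.

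**Lemma 1.** *Let $Z$ be closed, $\bar z\in Z$, and let $Q$ be a nonempty compact convex set disjoint from $N(Z,\bar z)$. There are $\alpha,\delta>0$ such that each $z\in Z\cap B(\bar z,\delta)$ admits a continuous $\gamma:[0,\delta]\to Z$ with*
$$\|\gamma(t)-z\|\le t,\qquad \langle q,\gamma(t)-z\rangle\ge\alpha t\qquad(q\in Q,\ 0\le t\le\delta).$$

*Proof.* Since $N(Z,\cdot)$ has closed graph, there is $\alpha>0$ such that the distance from $Q$ to $N(Z,z)$ exceeds $\alpha$ for all $z\in Z$ near $\bar z$. Put
$$C=\{v\in B(0,1)\mid\langle q,v\rangle\ge\alpha\text{ for all }q\in Q\}.$$
If $C$ missed $T(Z,z)$ at such a point $z$, the convex function
$$z'\mapsto\alpha\|z'-z\|-\min_{q\in Q}\langle q,z'-z\rangle$$
would have a local minimum on $Z$ at $z$. This would give $0\in B(0,\alpha)-Q+N(Z,z)$, contrary to the choice of $\alpha$. Hence Proposition 1(e) applies to $C$. $\square$

## 3. A separation property under continuous deformations

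In this section the sets $Z_j\subseteq\mathbb R^{d_j}$ are closed, $Z=\prod_{j=1}^nZ_j$, $\bar z\in Z$ and $N_j=N(Z_j,\bar z_j)$. The operation $f$ is defined and continuous near $\bar z$, takes values in $\mathbb R^\ell$, and is differentiable at $\bar z$. We write its derivative as $Az=\sum A_jz_j$. The main example is *the sum*, for which $d_j=\ell$ and $f(z)=\sum z_j$. To each $p\in\mathbb R^\ell$ we attach its set of exceptions
$$E(p)=\{j\mid A_j^tp\notin N_j\}.$$

**Definition 1.** The point $\bar z$ is *unstable* for $f$ if there are a neighborhood $U$ of $\bar z$ and continuous maps $f_k:Z\cap U\to\mathbb R^\ell$, converging uniformly to $f$, such that $f(\bar z)\notin f_k(Z\cap U)$ for every $k$.

This is a local form of the notion of unstable value in [8]. The hypothesis $f(\bar z)\in bd[f(Z)]$ of [9] yields such maps with $f_k-f$ constant.

**Theorem 1.** *If $\bar z$ is unstable for $f$, there is $J\subseteq\{1,\dots,n\}$ such that*
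$$\dim\{p\in\mathbb S\mid E(p)=J\}\ge|J|.$$
*In particular, this set is nonempty and $|J|\le\ell-1$.*

All our proofs of separation go through the following property.

**(P)** There are $c,r_0>0$ such that, for all $z^0\in Z\cap B(\bar z,r_0)$ and $0<r\le r_0$, every continuous $g:Z\cap B(z^0,r)\to\mathbb R^\ell$ satisfying $\|g(z)-A(z-z^0)\|\le cr$ has a zero.

Property (P) excludes instability. Indeed, choose $r\le r_0$ so small that $B(\bar z,r)\subseteq U$ and $\|f(z)-f(\bar z)-A(z-\bar z)\|\le cr/2$ on this ball. Then (P) applies to $g=f_k-f(\bar z)$ for large $k$.

Let $D\subseteq\mathbb R^\ell$ be compact and convex with $0\in int\,D$. For $x\in\mathbb S$, let $D(x)$ be the face of $D$ on which $\langle\cdot,x\rangle$ is maximal, and put
$$E_D(x)=\bigcap_{p\in D(x)}E(p).$$

**Lemma 2.** *If the set $X^J=\{x\in\mathbb S\mid E_D(x)=J\}$ has dimension less than $|J|$ for every $J\subseteq\{1,\dots,n\}$, then (P) holds.*

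*Proof. Step 1: a zero-dimensional share of the sphere for each index.* Let $j\in E_D(x)$. For small $\epsilon$, the compact convex set $Q=D(x)+B(0,\epsilon)$ satisfies $A_j^tQ\cap N_j=\emptyset$. Since $D(\cdot)$ is upper semicontinuous, $D(x')\subseteq Q$ for $x'$ near $x$. Thus $\Omega_j=\{x\mid j\in E_D(x)\}$ is open. Each $X^J$ is therefore the intersection of an open set and a closed set, and so is $F_\sigma$.

By hypothesis, $X^\emptyset$ is empty. For $J\neq\emptyset$, Proposition 2(b) gives $X^J=\bigcup_{j\in J}X^J_j$ with $\dim X^J_j\le0$. Put
$$X_j=\bigcup_{J\ni j}X_j^J\subseteq\Omega_j .$$
The sets $X^J$ are pairwise disjoint, so $X_j^J=X_j\cap X^J$ is $F_\sigma$ in $X_j$. Proposition 2(a) gives $\dim X_j\le0$. The sets $X_1,\dots,X_n$ cover $\mathbb S$.

*Step 2: a colored cover.* Fix $j$. By Proposition 2(c), each point of $X_j$ has an open neighborhood $V$ whose boundary misses $X_j$, and on which $D(\cdot)$ stays in a set $Q$ as in Step 1. Countably many such neighborhoods $V_1,V_2,\dots$ cover $X_j$. The open sets $V_i\setminus\bigcup_{i'<i}cl\,V_{i'}$ are pairwise disjoint and still cover $X_j$.

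Do this for every $j$ and use the compactness of $\mathbb S$. We obtain a finite open cover $(O_a)$ of $\mathbb S$, indices $j(a)$ and compact convex sets $Q_a$ such that:

- $D(x)\subseteq Q_a$ for all $x\in O_a$;
- $A_{j(a)}^tQ_a\cap N_{j(a)}=\emptyset$;
- $O_a\cap O_b=\emptyset$ whenever $a\ne b$ and $j(a)=j(b)$.

Let $(\lambda_a)$ be a partition of unity subordinate to this cover. Extend it to the unit ball by $\lambda_a(sx)=s\lambda_a(x)$ for $0\le s\le1$.

*Step 3: a fixed point.* Apply Lemma 1 to each pair $Z_{j(a)}$, $A_{j(a)}^tQ_a$, and take common constants $\alpha,\delta$. Given $z^0\in Z\cap B(\bar z,\delta)$ and $0<r\le\delta$, let $\gamma_a$ be the resulting curve from $z^0_{j(a)}$. For $x$ in the unit ball define
$$\sigma_j(x)=z_j^0+\sum_{a:\,j(a)=j}\big[\gamma_a(r\lambda_a(x))-z_j^0\big].$$
At most one term of the sum is nonzero, so $\sigma_j(x)\in Z_j$. Hence $\sigma=(\sigma_j)$ is a continuous map into $Z\cap B(z^0,r)$.

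Let $x\in\mathbb S$ and $p\in D(x)$. Then $p\in Q_a$ whenever $\lambda_a(x)>0$, and therefore
$$\langle p,A(\sigma(x)-z^0)\rangle=\sum_a\big\langle A_{j(a)}^tp,\ \gamma_a(r\lambda_a(x))-z^0_{j(a)}\big\rangle\ge\alpha r .$$
Put $c=\alpha/(2\max_{q\in D}\|q\|)$ and let $g$ be as in (P). Then $\langle p,g(\sigma(x))\rangle>0$. Since also $\langle p,x\rangle>0$, the vector $g(\sigma(x))$ is not a negative multiple of $x$.

If $g\circ\sigma$ had no zero, Brouwer's theorem would give a fixed point of $x\mapsto-g(\sigma(x))/\|g(\sigma(x))\|$ on the unit ball. That point would lie on $\mathbb S$, which we have just excluded. $\square$

*Proof of Theorem 1.* Take $D=B(0,1)$, so that $D(x)=\{x\}$ and $E_D=E$ on $\mathbb S$. If no $J$ had the stated property, Lemma 2 would give (P). $\square$

Covers by finitely many disjoint families, as in Step 2, are a standard device of dimension theory (see Ostrand [12]). Here each family is confined to its own open set $\Omega_j$, which is what produces a condition of Hall's type.

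For the sum, another choice of $D$ saves one exception.

**Theorem 2.** *Let $\ell\ge2$. If $\bar z$ is unstable for the sum, there is $p\in\mathbb S$ such that $p\in\partial d_{Z_j}(\bar z_j)$ for all but at most $\ell-2$ indices $j$.*

Part (a) of the next lemma is needed in the proof. Part (b) will be used in Section 4.

**Lemma 3.** *Let $f$ be the sum and let $\bigcap_jN_j=\{0\}$. Then (P) holds in each of the following cases:*

(a) *there are an index $j$ and a vector $e$ such that $\langle p,e\rangle<0$ for all nonzero $p\in N_j$;*

(b) *there are $\ell$ distinct indices $j$ and vectors $v_j\in N_j^\circ$ that form a basis of $\mathbb R^\ell$.*

*Proof.* We first find $e\in\mathbb R^\ell$ and $\rho,M>0$ with the following property. For all $z'\in Z$ near $\bar z$ and all small $t>0$, there is a continuous $\sigma:B(0,\rho)\to Z\cap B(z',Mt)$ such that
$$\|A(\sigma(x)-z')-t(e+x)\|\le\rho t/2. \tag{1}$$

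In case (a), replace $z'_j$ by $z'_j+t(e+x)$, keep the other components, and use Proposition 1(c).

In case (b), let $e=\sum v_j$ and write $e+x=\sum s_j(x)v_j$. Choose $\rho$ so that $0\le s_j\le2$ on $B(0,\rho)$. Proposition 1(d) and (e) give curves $\gamma_j$ in $Z_j$ with $\gamma_j(s)\in z'_j+sB(v_j,\rho/(4\ell))$. Put $\sigma_j(x)=\gamma_j(ts_j(x))$ for the $\ell$ selected indices, and keep the other components.

Now let $z^0\in Z$ be near $\bar z$ and let $r>0$ be small. With $\kappa$ from Proposition 1(b), define $t$ by $r=(M+\kappa\|e\|)t$. Choose $z'\in Z$ with $A(z'-z^0)=-te$ and $\|z'-z^0\|\le\kappa\|e\|t$. Then $\sigma$ takes its values in $B(z^0,r)$.

Put $c=\rho/(2M+2\kappa\|e\|)$ and let $g$ be as in (P). By (1), $\|g(\sigma(x))-tx\|\le\rho t$. Thus $x\mapsto x-g(\sigma(x))/t$ maps $B(0,\rho)$ into itself, and a fixed point gives a zero of $g$. $\square$

*Proof of Theorem 2.* Suppose that $|E(p)|\ge\ell-1$ for all $p\in\mathbb S$. Then $\bigcap N_j=\{0\}$, and we shall prove (P).

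Since the cones $N_j$ are closed, $E(p')\supseteq E(p)$ for $p'$ near $p$. Hence
$$W=\{p\in\mathbb S\mid|E(p)|\ge\ell\}$$
is open, and $E$ is locally constant on $R=\mathbb S\setminus W$.

Assume first that $W$ lies in a closed hemisphere. Being open, it lies in an open hemisphere, so $R$ contains a closed hemisphere $\{p\in\mathbb S\mid\langle p,e\rangle\ge0\}$. This set is connected, so $E$ is constant and nonempty on it. Any index in this constant value satisfies Lemma 3(a).

Otherwise $0\in int\,co\,W$. Denote by $C(x,\theta)$ the closed spherical cap with center $x$ and angular radius $\theta$. The open sets $\{p\in\mathbb S\mid E(p)\supseteq J\}$ with $|J|=\ell-1$ cover $\mathbb S$. Choose $\epsilon>0$ such that every cap of radius $\epsilon$ lies in one of them. Then choose a finite set $F\subseteq W$ such that $0\in int\,co\,F$ and every point of $W$ is at angular distance less than $\epsilon$ from $F$. Let $D=co\,F$.

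We claim that $|E_D(x)|\ge\ell-1$ for every $x\in\mathbb S$. Let $\theta<\pi/2$ be the angular distance from $x$ to $F$. Every $p\in D(x)$ satisfies $\|p\|\le1$ and $\langle p,x\rangle=\cos\theta$, so $p/\|p\|\in C(x,\theta)$. If $\theta\le\epsilon$, the claim follows from the choice of $\epsilon$.

If $\theta>\epsilon$, the connected cap $C(x,\theta-\epsilon)$ misses $W$ by the choice of $F$. So $E$ has a constant value $J$ on it, with $|J|=\ell-1$. For $p$ in this cap, the cap $C(p,\epsilon)$ lies in some set $\{E\supseteq J'\}$ with $|J'|=\ell-1$, and $J'\subseteq E(p)$ forces $J'=J$. These caps cover $C(x,\theta)$. Hence $E_D(x)\supseteq J$, and the claim is proved.

Finally, outside the finitely many great spheres orthogonal to differences of points of $F$, the face $D(x)$ is a single point of $W$, so that $|E_D(x)|\ge\ell$. Consequently $X^J$ is empty if $|J|\le\ell-2$, has dimension at most $\ell-2$ if $|J|=\ell-1$, and has dimension at most $\ell-1$ if $|J|\geq\ell$. Lemma 2 gives (P). $\square$

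*Remark 1.* In both theorems the exceptional indices can be taken among those of nonconvex sets. Replace each convex $Z_j$ by $\ell$ copies of $Z_j/\ell$, with base points $\bar z_j/\ell$, and compose $f$ and $f_k$ with the map that adds up the copies. This preserves instability, the cones $N_j$ and the maps $A_j$. A set $E(p)$ contains all $\ell$ copies or none, and the exceptional sets in the theorems have fewer than $\ell$ elements.

**Corollary 1.** *Let $\bar z$ be unstable for the sum. Then $\bigcap_j\partial d_{Z_j}(\bar z_j)$ contains a unit vector in each of the following cases:*

(a) *$\ell\le2$;*

(b) *all the sets $Z_j$ are convex;*

(c) *one of the cones $N_c(Z_j,\bar z_j)$ is pointed;*

(d) *at least $\ell$ of the sets $N_j\cap\mathbb S$ have dimension at most zero.*

*Proof.* Case (a) follows from Theorem 1 for $\ell=1$ and from Theorem 2 for $\ell=2$. Case (b) follows from Remark 1, and case (c) from Lemma 3(a). In case (d), one of the $\ell$ indices lies outside the set $J$ of Theorem 1. Hence $|J|\le\dim\{p\in\mathbb S\mid E(p)=J\}\le0$. $\square$

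We close this section with the convergence problem of [9, Section 3].

**Corollary 2.** *Let $Z_{j,k}\subseteq\mathbb R^\ell$ and $w_k\in bd[\sum_jZ_{j,k}]$, with $w_k\to\sum\bar z_j$. Suppose that there are neighborhoods $U_j$ of $\bar z_j$ and continuous maps $h_{j,k}:Z_j\cap U_j\to Z_{j,k}$ converging uniformly to the identity. Then $\bar z$ is unstable for the sum. In particular, for $\ell\geq 2$, some unit vector belongs to all but at most $\ell-2$ of the sets $\partial d_{Z_j}(\bar z_j)$.*

*Proof.* Choose $u_k\notin\sum_jZ_{j,k}$ with $u_k\to\sum\bar z_j$, and put $f_k(z)=\sum h_{j,k}(z_j)-u_k+\sum\bar z_j$. $\square$

*Remark 2.* For closed convex sets converging in the sense of Kuratowski–Painlevé, the metric projections serve as $h_{j,k}$. For general sets some such hypothesis is needed. Every closed set is a limit of finite sets, and every point of a sum of finite sets is a boundary point.

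## 4. Convex cones of normals and sharpness of the bounds

When the normals are confined to convex cones, for instance to Clarke's cones, the set of dimension $|J|$ in Theorem 1 can be taken to be a great sphere, unless there is a common normal. The resulting condition has a converse. An intersection over no indices is understood to be $\mathbb R^\ell$.

**Theorem 3.** *Let $K_1,\dots,K_n\subseteq\mathbb R^\ell$ be closed convex cones, and consider the following assertions.*

(i) *There are closed sets $Z_j\ni0$ with $N(Z_j,0)\subseteq K_j$ such that $0$ is unstable for the sum.*

(ii) *Either $\bigcap_jK_j\ne\{0\}$, or for some $J$ the cone $\bigcap_{j\notin J}K_j$ contains a linear subspace of dimension $|J|+1$.*

*Then (i) implies (ii). If $\ell\ge3$ and no $K_j$ is pointed or a line, the two assertions are equivalent.*

The converse needs a set that has few normals at the origin and can nevertheless be deformed into curves. The gap between large tangent cones and topological largeness is the one exploited by Bressan [4]. We construct the set from an evasion strategy against countably many pursuers, using ever shorter detours in the manner of Chernous'ko [5] and Abrahamsen et al. [1]. By a *half-plane* we mean a cone $\mathbb Ru+\mathbb R_+v$ with $u,v$ linearly independent.

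**Lemma 4.** *Let $\ell\ge3$ and let $H\subseteq\mathbb R^\ell$ be a half-plane. There are a compact set $\Sigma\ni0$ with $N(\Sigma,0)=H$ and continuous maps $\rho_k:\Sigma\to\mathbb R^\ell$, converging uniformly to the identity, such that each $\rho_k(\Sigma)$ lies in finitely many Lipschitz arcs. Each $\rho_k$ is a uniform limit on $\Sigma$ of homeomorphisms of $\mathbb R^\ell$.*

*Proof.* Write points as $(x,t,y)\in\mathbb R^{\ell-2}\times\mathbb R\times\mathbb R$. After an orthogonal transformation, $H=\{0\}\times(-\infty,0]\times\mathbb R$.

*Step 1: the obstacles.* With the convention $x_{\ell-1}=x_\ell=0$, the linear forms
$$\xi_i=t+iy+\frac{x_i}{6\ell},\qquad i=1,\dots,\ell,$$
are a system of coordinates. Let $i\ne j$ and $\alpha,\beta\in\sqrt2+\mathbb Q$. The set $\{\xi_i=\alpha,\ \xi_j=\beta\}$ is a graph $\{(x,a(x),b(x))\}$, where
$$b(x)=\frac{\alpha-\beta-(x_i-x_j)/(6\ell)}{i-j},\qquad a(x)=\alpha-i\,b(x)-\frac{x_i}{6\ell}.$$
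Both functions are $\frac12$-Lipschitz, and $a(0)$ is irrational. Enumerate these graphs as $L_1,L_2,\dots$, with functions $a_k,b_k$. Choose $0<r_k<|a_k(0)|$ such that $\sum_{i>k}r_i\le r_k/100$ for every $k$.

*Step 2: evasion.* Fix $m\in\mathbb N$ and a 1-Lipschitz path $x:[0,\infty)\to\mathbb R^{\ell-2}$ with $x(0)=0$. The function $\theta_k(t)=t-a_k(x(t))$ increases at a rate between $\frac12$ and $\frac32$, and $|\theta_k(0)|>r_k$. Hence
$$I_k=\{t\ge0\mid-r_k\le\theta_k(t)<r_k\}$$
is either empty or an interval $[s_k,s_k')$ of length at most $4r_k$, with $\theta_k(s_k)=-r_k$.

Define a continuous piecewise affine function $y$ with $y(0)=0$ as follows. Its slope is $0$ outside $I_1\cup\dots\cup I_m$. At any other time $t$, take the largest $k\le m$ with $t\in I_k$. The slope is then $\epsilon_k$, where $\epsilon_k=1$ if $y(s_k)\ge b_k(x(s_k))$ and $\epsilon_k=-1$ otherwise. There are finitely many switching times, and $y$ on $[0,t]$ depends only on $x$ on $[0,t]$.

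Let $k\le m$ and $|\theta_k(t)|\le r_k/2$. Then $t\in I_k$ and $t-s_k\ge r_k/3$. On $[s_k,t]$ the slope is $\epsilon_k$, except on a set of measure at most $4\sum_{i>k}r_i$. Therefore
$$\epsilon_k\big(y(t)-b_k(x(t))\big)\ge\frac{t-s_k}{2}-8\sum_{i>k}r_i\ge\frac{r_k}{12}.$$
So at all times the point $(x(t),t,y(t))$ satisfies
$$\max\{|t-a_k(x)|,\ |y-b_k(x)|\}\ge r_k/12\qquad(k\le m). \tag{2}$$

Let $X_m$ be the set of all the points $(x(t),t,y(t))$, over all paths and all times. Any path can be continued along a straight line from a given time on. Hence $X_m$ has the following property.

$(*)$ For each of its points $(x,t,y)$, each $\|u\|\le1$ and each $s>0$, the set contains a point $(x+su,t+s,y')$ with $|y'-y|\le s$.

Let $X$ be the outer limit of the sets $X_m$. It is closed, contains $0$, lies in $\{\|x\|\le t,\ |y|\le t\}$ and inherits $(*)$. By (2), it misses every $L_k$.

*Step 3: the normal cone.* The map $\Psi(x,t,y)=(x,t|t|,y^3)$ is a homeomorphism of $\mathbb R^\ell$ of class $C^1$. Put
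$$X'=X\cap\{t\le1\},\qquad\Sigma=\Psi(X').$$
Let $(\zeta,\tau,\omega)$ be a regular normal to $\Sigma$ at $\Psi(x,t,y)$, with $0<t<1$. By $(*)$, for each $\|u\|\le1$ there is $v\in[-1,1]$ such that $(u,2t,3y^2v)$ is tangent to $\Sigma$ at that point. Thus
$$\|\zeta\|+2t\tau\le3t^2|\omega|.$$
It follows that $\tau\le\frac32t|\omega|$ and $\|\zeta\|\le2t|\tau|+3t^2|\omega|$. So all limits of such normals as $t\to0$ belong to $H$.

At the origin, $(*)$ shows that the vectors $(u,0,0)$ and $(0,1,0)$ are tangent, so the regular normals there also belong to $H$. Conversely, $\Sigma\subseteq\{t\ge0,\ |y|\le t^{3/2}\}$, so every element of $H$ is a regular normal at $0$. Therefore $N(\Sigma,0)=H$.

*Step 4: the deformation.* Let $\Lambda=\sqrt2+\frac1k\mathbb Z$. No point of the compact set $X'$ has two coordinates $\xi_i$ in $\Lambda$. Hence there is $\delta\in(0,\frac1{2k})$ such that each point of $X'$ has at most one coordinate at distance less than $\delta$ from $\Lambda$.

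Let $\phi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, fix $\Lambda$ pointwise, and be constant on each interval $[\lambda+\delta,\lambda+\frac1k-\delta]$ with $\lambda\in\Lambda$. Let $\pi_k$ apply $\phi$ to every coordinate $\xi_i$. Then $\pi_k$ changes each coordinate by at most $1/k$, and $\pi_k(X')$ lies in finitely many segments.

The maps $\rho_k=\Psi\circ\pi_k\circ\Psi^{-1}$ have the required properties. Replacing $\phi$ by $(1-s)\phi+s\,\mathrm{id}$, with $s\downarrow0$, gives the approximating homeomorphisms. $\square$

*Proof of Theorem 3.* Put $T_j=K_j^\circ$, and suppose that (ii) fails. The largest subspace of $\bigcap_{j\notin J}K_j$ is the orthogonal complement of $\bigcup_{j\notin J}T_j$. Hence
$$|J|+\operatorname{rank}\bigcup_{j\notin J}T_j\ge\ell\qquad\text{for every }J.$$
By the defect form of Rado's theorem ([14], [13]), the minimum of the left-hand side over $J$ is the largest number of linearly independent vectors that can be chosen from distinct sets $T_j$. So Lemma 3(b) applies to any closed sets with $N(Z_j,0)\subseteq K_j$, and (i) fails.

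Conversely, assume (ii) and the additional hypotheses. If $0\ne p\in\bigcap K_j$, take $Z_j=T_j$ and $f_k(z)=\sum z_j-p/k$. Then $\langle p,f_k\rangle<0$ on $\prod Z_j$, which gives (i).

Otherwise let $J$ be as in (ii). For $j\notin J$, take $Z_j=T_j\cap B(0,1)$. These sets lie in a common subspace of dimension $\ell-|J|-1$. For $j\in J$, the cone $K_j$ contains a line and a vector off that line, and hence a half-plane. Take for $Z_j$ the corresponding set of Lemma 4, with its maps $\rho_{j,k}$. The compact set
$$\Gamma_k=\sum_{j\in J}\rho_{j,k}(Z_j)+\sum_{j\notin J}Z_j$$
lies in finitely many Lipschitz images of subsets of $\mathbb R^{\ell-1}$, so it has measure zero. Choose $u_k\notin\Gamma_k$ with $u_k\to0$. The maps
$$f_k(z)=\sum_{j\in J}\rho_{j,k}(z_j)+\sum_{j\notin J}z_j-u_k$$
omit $0$ on $\prod Z_j$ and converge uniformly to the sum. $\square$

*Remark 3.* If some $K_j$ is pointed, Corollary 1(c) and the proof above show that (i) is equivalent to $\bigcap K_j\ne\{0\}$. The same holds if $\ell\le2$. Thus the only families that we do not characterize are those with $\ell\geq 3$, no pointed cone, and at least one line.

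**Corollary 3.** *For every $\ell\ge3$ there are compact sets $Z_1,\dots,Z_{\ell-1}\subseteq\mathbb R^\ell$ containing $0$ such that:*

(a) *the cones $N(Z_j,0)=N_c(Z_j,0)$ are half-planes, any two of which meet only at $0$;*

(b) *there are homeomorphisms $h_{j,k}$ of $\mathbb R^\ell$, converging to the identity uniformly on $Z_j$, with $0\notin\sum_jh_{j,k}(Z_j)$.*

*Consequently, $\ell-2$ cannot be lowered in Theorem 2 or in Corollary 2, and the lower bound $|J|$ in Theorem 1 cannot be raised to $|J|+1$, even for nonempty $J$ only.*

*Proof.* For $\ell=3$, take the half-planes $\{0\}\times(-\infty,0]\times\mathbb R$ and $\mathbb R\times[0,\infty)\times\{0\}$. For $\ell\ge4$, take half-planes in distinct complex lines of $\mathbb C^2\subseteq\mathbb R^\ell$. Apply the preceding construction with $J=\{1,\dots,\ell-1\}$. Since $\Gamma_k$ is compact, the maps $\rho_{j,k}$ can be replaced by nearby homeomorphisms, one of which absorbs the translation by $-u_k$. This proves (a) and (b).

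Every $p\in\mathbb S$ has $|E(p)|\ge\ell-2\ge1$. The set $\{p\in\mathbb S\mid E(p)=J\}$ is an arc when $|J|=\ell-2$, and it has dimension at most $\ell-1$ when $|J|=\ell-1$. So its dimension never exceeds $|J|$.

For Corollary 2, take $Z_{j,k}=\rho_{j,k}(Z_j)$ and $w_k=\sum\rho_{j,k}(0)$. The point $w_k$ lies on the boundary of the null set $\Gamma_k$. $\square$

## 5. A mathematical economics application

We use the model of [9, Section 5]. There are $\ell$ goods, closed consumption sets $X_i$, strictly preferred sets $P_i(x)\subseteq X_i$, closed production sets $Y_j$ and a total endowment $w$. An allocation $(\bar x,\bar y)\in\prod X_i\times\prod Y_j$ is feasible if $\sum\bar x_i-\sum\bar y_j=w$. Write $P_i=P_i(\bar x)$. A feasible allocation is a *Pareto optimum* if, for every consumer $i_0$,
$$w\notin G_{i_0}:=P_{i_0}+\sum_{i\ne i_0}cl\,P_i-\sum_jY_j.$$

Say that the *Continuously Included Condition* holds at $(\bar x,\bar y)$ if there are a consumer $i_0$ and continuous maps $h_k$ with the following properties. They are defined on a fixed neighborhood of $(\bar x,\bar y)$ in $\prod cl\,P_i\times\prod Y_j$, they converge uniformly to $0$, and on that neighborhood
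$$-h_k(x,y)+\sum x_i-\sum y_j\in G_{i_0}.$$
Constant maps $h_k$ give the Asymptotically Included Condition of [9].

**Theorem 4.** *Let $(\bar x,\bar y)$ be a Pareto optimum with $\bar x_i\in cl\,P_i$ for all $i$, at which the Continuously Included Condition holds. Suppose that $\ell=2$, or that at least $\ell$ agents have at most countably many unit normals to their set ($cl\,P_i$ or $Y_j$) at the allocation. Then there is a price $\bar p\in\mathbb S$ such that*
$$\bar p\in\bigcap_j\partial d_{Y_j}(\bar y_j),\qquad-\bar p\in\bigcap_i\partial d_{cl\,P_i}(\bar x_i).$$

*Proof.* The maps $-h_k+\sum x_i-\sum y_j$ omit the value $w$. So $(\bar x,-\bar y)$ is unstable for the sum of the sets $cl\,P_i$ and $-Y_j$. Corollary 1(a) or (d) gives a common unit normal $p$. Take $\bar p=-p$. $\square$

*Remark 4.* With two goods, the condition holds as soon as one set $P_{i_0}$ coincides near $\bar x_{i_0}$ with a complementary domain of a Jordan curve, however irregular. By the Schoenflies theorem there are continuous maps $g_k$ that send the closure of the domain into the domain and converge to the identity uniformly on bounded sets. One takes $h_k(x,y)=x_{i_0}-g_k(x_{i_0})$. The same argument shows that, at every point of a Jordan curve, the closures of its two sides have opposite unit normals.

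## 6. Optimization application: singular multipliers

Let $Z=\prod Z_j$ be a product of closed sets, as in Section 3, and consider the problem
$$\min f_0(z)\quad\text{subject to}\quad f_i(z)\le0\ \ (1\le i\le s),\qquad G(z)=0\in\mathbb R^\ell,\qquad z\in Z.$$
Halkin [7] derived a multiplier rule from Brouwer's theorem, for equality constraints that are continuous but differentiable only at the solution. For nonconvex blocks $Z_j$, Lemma 2 gives the following alternative, in the spirit of [9, Section 6].

**Proposition 3.** *Let $\bar z$ be a local solution. Suppose that all the $f_i$ and $G$ are differentiable at $\bar z$, and that $G$ is continuous near $\bar z$. Then at least one of the following assertions holds.*

(a) *There is a nonzero pair $(\lambda,p)\in\mathbb R_+^{s+1}\times\mathbb R^\ell$, with $\lambda_if_i(\bar z)=0$ for $i\ge1$, such that*
$$0\in\sum_{i=0}^s\lambda_i\nabla f_i(\bar z)+DG(\bar z)^tp+N(Z,\bar z).$$

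(b) *There is a nonempty set $J$ of indices of nonconvex blocks such that the unit vectors $p$ satisfying*
$$0\in D_jG(\bar z)^tp+N(Z_j,\bar z_j)\qquad\text{for all }j\notin J$$
*form a set of dimension at least $|J|$.*

*Proof.* Discard the inactive inequalities, assume that $f_0(\bar z)=0$, and split the convex blocks as in Remark 1. Suppose that both assertions fail, and put $A=DG(\bar z)$.

Suppose that some set $\{p\in\mathbb S\mid E(p)=J\}$ had dimension at least $|J|$. After changing the sign of $p$, this would give (a) with $\lambda=0$ if $J=\emptyset$, and (b) otherwise. So Lemma 2, with $D=B(0,1)$, yields (P).

Since (a) fails, Proposition 1(b) applies to the set $Z\times\mathbb R_+^{s+1}$ at $(\bar z,0)$ and to the linear map
$$(z,\mu)\mapsto\big((Df_i(\bar z)z+\mu_i)_{i=0}^s,\ Az\big).$$
Hence for small $t>0$ there is $z(t)\in Z$ such that
$$\|z(t)-\bar z\|=O(t),\qquad A(z(t)-\bar z)=0,\qquad Df_i(\bar z)(z(t)-\bar z)\le-t\quad(0\le i\le s).$$

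Choose $\beta>0$ with $\beta\|Df_i(\bar z)\|\le\frac12$ for all $i$. Uniformly on $B(z(t),\beta t)$ we have
$$G(z)-A(z-z(t))=o(t),\qquad f_i(z)\le-t/2+o(t).$$
For small $t$, property (P) provides a zero of $G$ in $Z\cap B(z(t),\beta t)$. That point is feasible and satisfies $f_0<0$, which contradicts local optimality. $\square$

*Remark 5.* Alternative (b) requires $1\le|J|\le\ell-1$. So the full rule (a) holds when all the blocks are convex, and it holds for arbitrary closed blocks when there is a single equation. In general it can fail only if singular multipliers are abundant: the constraint qualification must break down for a $|J|$-dimensional set of unit multipliers once $|J|$ suitable blocks are frozen.
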